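# Price of Privacy in the Anonymous Keynesian Beauty Contest

Claude

*Autonomous unpublished manuscript*

## Abstract

In the privacy-aware Keynesian Beauty Contest of Elzayn and Schutzman, players add noise to their guesses to hide their Gaussian signals. The price they pay for privacy does not tend to one as the number of players $n$ grows. We determine how far this price falls when the guesses are published without names. Players randomize independently, and privacy is the posterior entropy of an observer who knows the state and the strategies but none of the private signals.

We prove a lower bound on the tradeoff between accuracy and leakage for all strategy profiles, with an asymptotically exact constant. It is attained by Epanechnikov noise whose width depends on the signal. Every symmetric equilibrium has price at least $1+\Omega(n^{-2/3})$. On suitably fine finite action grids, symmetric trembling-hand perfect equilibria exist and all have price $1+\Theta(n^{-2/3})$. Their excess cost is asymptotically within a factor $5/3$ of the optimum. Without perfection, the price can stay bounded away from one.

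## 1 Introduction

A person who acts on private information also discloses it. Elzayn and Schutzman [5] study this tension in the Keynesian Beauty Contest, where each player wants her guess to be close both to an unknown state and to the average guess. Players who value privacy blur their guesses, and the factor by which their expected loss grows is the *price of privacy*. In that analysis each guess is attributed to its author, and the price stays above one even with infinitely many players.

Payoffs in the contest do not require anyone to learn who made which guess. A firm polling its employees, the motivating example of [5], could collect the answers in a ballot box. Elzayn and Schutzman caution that anonymization may be untrustworthy or ineffective. In this work we grant that the names are really removed and ask how effective that is.

Two things limit the benefit. First, a list of exact guesses narrows each player's real-valued signal to $n$ candidates, so some noise is still needed. Second, a player is hidden only when she takes actions that others might take. Anonymity is therefore a coordination problem of its own, and selfish players might fail to solve it.

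### 1.1 Our results

We use the entropy measure of privacy from [5], with an observer who knows the state and the strategies and sees the multiset of actions. Players randomize independently, and all parameters other than $n$ are fixed. Let $\Delta$ be the average loss in excess of the privacy-unaware equilibrium, and let $I$ be the average leakage in nats.

We first find the limit of what any profile can achieve, including nonlinear and asymmetric ones. Throughout the range $n^{-2}\ll\Delta\ll1$, the optimal tradeoff is
$$\Delta\, I^2\sim \frac{9V}{500\,n^2},$$
where $V$ is an explicit constant of the game (Theorem 1). The optimal strategy we construct gives more noise to players with unusual signals. The symmetric linear noisy strategies of [5], with any mean-zero noise distribution, miss the optimal excess cost by a factor of order at least $(\log n)^{1/3}$ (Proposition 1).

We then turn to selfish players. No symmetric equilibrium has a price below $1+cn^{-2/3}$ for large $n$ (Theorem 2). On finite grids with mesh between $2^{-n}$ and $1/n$, *every* symmetric perfect equilibrium attains this rate, and its excess cost is asymptotically at most $5/3$ times the optimum (Theorem 3). Thus arbitrarily small trembles resolve the coordination problem, and nobody needs to tell the players how much noise to add. Some refinement is necessary: when the weight on privacy is large, ignoring all private information is an equilibrium for every $n$ (Proposition 2).

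### 1.2 Related Work

#### 1.2.1 Economics

The underlying game is due to Morris and Shin [11], and the privacy-aware payoffs and the price of privacy are from [5]. Gradwohl and Smorodinsky [9] and Chen, Sheffet and Vadhan [3] study other games in which players care about an observer's inference. Acquisti, Dingledine and Syverson [1] emphasize that anonymity must be supplied by other participants. Our equilibrium refinement adapts Selten's [13].

#### 1.2.2 Differential Privacy and Information Theory

Publishing a multiset of randomized reports is the single-message *shuffle model* [4, 7]. Balle, Bell, Gascón and Nissim [2] show that differentially private summation of numbers in $[0,1]$ has optimal mean squared error $\Theta(n^{1/3})$ in this model. Per user, this is the exponent that appears here. Their adversary may know all other inputs, so their lower bound does not apply to our weaker privacy requirement. Takagi and Liew [15] optimize mean estimation under shuffled differential privacy.

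The closest work on leakage is by Su, Cheng and Wang [14]. For fixed distributions on a finite alphabet, they expand a user's mutual information leakage as a chi-square quantity divided by $2n$. For example, $m$ symbols give $(m-1)/(2n)$ to first order. They also show that messages outside the crowd's support cause nonvanishing leakage. Their expansion suggests rounding to about $n^{1/3}$ values. Our lower bound must cover all real-valued strategies, which may vary with $n$ and across players. The users in [2, 14, 15] also follow a prescribed protocol, while ours choose their own.

Our construction combines the kernel of Epanechnikov [6] with the cube-root rule for quantizers of Panter and Dite [12]. The quantity controlling our equilibrium bound is the exponential of maximal leakage [10].

## 2 Framework and Model

### 2.1 The Contest and Its Information Structure

We use the Gaussian-prior formulation of [5] and translate the public signal to zero. The state is $s\sim N(0,\sigma_y^2)$. Given $s$, the private signals $x_1,\dots,x_n$ are independent $N(s,\sigma_x^2)$ variables with density $f_s$. Both variances are positive and finite. Put $\sigma^2=\sigma_x^2+\sigma_y^2$ and $r=\sigma_y^2/\sigma^2$, and let $p$ be the $N(0,\sigma^2)$ density.

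A *strategy* $q(\cdot\mid x)$ assigns a distribution over actions to each signal. Actions have finite second moments, and players randomize independently. For $\alpha\in(0,1]$, player $i$'s loss is
$$L_i=\mathbb E\big[\alpha(\theta_i-s)^2+(1-\alpha)(\theta_i-\bar\theta)^2\big],\qquad \bar\theta=\frac1n\sum_j\theta_j .$$
Let $L$ be the average of the $L_i$. Without privacy concerns, the symmetric linear equilibrium is $\theta_i=(\kappa+O(1/n))x_i$, where
$$\kappa=\frac{\alpha\sigma_y^2}{\alpha\sigma_y^2+\sigma_x^2},$$
and its loss $L^*$ tends to $\kappa\sigma_x^2$ [5, Section 2.2].

**Definition 1 (Price of privacy).** The *excess loss* of a profile is $\Delta=L-L^*$. Its *price of privacy* is $\mathrm{PoP}=L/L^*=1+\Delta/L^*$.

Asymptotic statements concern arbitrary sequences of profiles indexed by $n$. We write $(x,\theta)$ for the signal and action of a uniformly random player, $\delta=\theta-\kappa x$, and $\|\cdot\|$ for the $L^2$ norm. Omitted proofs are in the appendix.

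For a random variable $\xi$ that is independent of $s$ given $x$, define
$$T\xi(x)=\mathbb E\big[\,\mathbb E[\xi\mid s]\,\big|\,x\big].$$
We use three standard properties of this Gaussian smoothing.

- By the tower rule and Jensen's inequality, $\|T\xi\|^2\le\mathbb E[\xi\,T\xi]=\|\mathbb E[\xi\mid s]\|^2\le\|\xi\|^2$.
- The function $T\xi$ is smooth. By Cauchy–Schwarz, $|T\xi|+|(T\xi)'|=O(\|\xi\|)$ on each compact interval.
- We have $T\xi=T(\mathbb E[\xi\mid x])$, and $T$ is compact on $L^2(p)$. Its eigenfunctions are the Hermite polynomials, with eigenvalues $1,r,r^2,\dots$.

**Lemma 1 (Excess loss).** *For every profile,*
$$\max\{\alpha\|\delta\|^2,\ \|\delta-T\delta\|^2\}-e\ \le\ \Delta\ \le\ \|\delta\|^2+e,$$
*where $e=O\big((\|\delta\|+\|\delta\|^2)/n+n^{-2}\big)$. In particular, $\Delta\ge-O(n^{-2})$. If $\Delta=O(b^2)$ with $b\ge1/n$, then $\|\delta\|=O(b)$.*

**Lemma 2 (Target).** *Suppose all players other than $i$ use one strategy, and let $\theta,\delta$ refer to that strategy. Up to a term that she does not control, player $i$'s loss is $c_n\|\theta_i-t(x_i)\|^2$, where*
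$$t(x)=(1-\gamma)rx+\gamma\,T\theta(x)=\kappa_nx+\gamma\,T\delta(x).$$
*Here $c_n=\alpha+(1-\alpha)(1-1/n)^2$, $\gamma=1-\alpha/c_n\in[0,1-\alpha]$, and $\kappa_n=\kappa+O(1/n)$.*

### 2.2 Privacy-Awareness

Following [5], a player maximizes $-(1-\beta)L_i+\beta\rho_i$, where $\beta\in(0,1)$ and $\rho_i$ is the expected entropy of the observer's posterior on $x_i$. The posterior conditions on $s$ and on the strategies actually used, including any deviation. When solving their game, Elzayn and Schutzman substitute the entropy of the added noise for $\rho_i$. We work with the posterior itself.

If actions carry names, the Gaussian maximum-entropy bound shows that the observer gains
$$I(x_i;\theta_i\mid s)\ge\tfrac12\log\big(\kappa^2\sigma_x^2/\|\theta_i-\kappa x_i\|^2\big).$$
By Lemma 1, a price tending to one then forces unbounded average leakage. We will see that without names, excess loss and leakage can vanish together.

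## 3 The Anonymous Game

### 3.1 Defining the Anonymous Game

The observer is now an outsider, such as an untrusted aggregator, who sees the multiset $M=\{\theta_1,\dots,\theta_n\}$. Then $\rho_i=h(x_i\mid s)-I(x_i;M\mid s)$, where the differential entropy $h(x_i\mid s)$ is a constant.

**Definition 2 (Leakage and cost).** Player $i$'s *leakage* is $I_i=I(x_i;M\mid s)$. She minimizes $L_i+\lambda I_i$, where $\lambda=\beta/(1-\beta)$. We write $I$ for the average leakage and call $\Delta+\lambda I$ the *excess cost*.

By Lemma 2, a player who uses $q'$, with action $\theta'$, against a common strategy $q$ minimizes
$$J(q',q)=c_n\|\theta'-t(x_i)\|^2+\lambda I_i .$$

**Definition 3 (Symmetric perfect equilibrium).** Fix $n$ and a finite action set $A$. A *perturbed game* requires $q(a\mid x)\ge\varepsilon_a$ for all $a$ and $x$, for given floors $\varepsilon_a>0$. A *symmetric perfect equilibrium* is a weak limit in $L^2(p)^A$ of symmetric equilibria of perturbed games whose floors tend to zero.

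**Lemma 3 (Existence).** *For every finite $A$, a symmetric perfect equilibrium exists, and each one is a Nash equilibrium of the game with action set $A$.*

### 3.2 Bounding the Leakage

Write $q_s$ for the law, given $s$, of an action drawn using $q$. The first lemma is a standard calculation in the shuffle model.

**Lemma 4 (Likelihood ratio).** *Suppose player $i$ uses $q'$, the others use $q$, and the density $\ell=dq'(\cdot\mid x_i)/dq_s$ exists. Let $P_s$ be the law of the multiset of $n$ independent draws from $q_s$. Given $(x_i,s)$, the law of $M$ has density*
$$\Lambda=\frac1n\sum_j\ell(\theta_j)$$
*with respect to $P_s$. Moreover, $I_i\le\mathbb E\log\Lambda\le\mathbb E\log(1+\ell(\theta_i)/n)$.*

*Proof.* List the actions in random order. Player $i$ occupies each position with probability $1/n$, which gives the density. Replacing the true law of $M$ given $s$ by $P_s$ can only increase the expected relative entropy. Finally, each $\ell(\theta_j)$ with $j\ne i$ has mean one given $(x_i,\theta_i,s)$, so Jensen's inequality applies. ∎

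For lower bounds we use the Donsker–Varadhan inequality, $\mathrm{KL}(P\|Q)\ge\mathbb E_PF-\log\mathbb E_Qe^F$.

**Lemma 5 (Test functions).** *Let $0\le\phi(x,a,s)\le B$, and let $x'$ be a fresh draw from $f_s$. For every profile and every $i$,*
$$nI_i\ \ge\ \mathbb E\phi(x_i,\theta_i,s)-\mathbb E\phi(x',\theta_i,s)-\tfrac12e^{B/n}\,\mathbb E\big[\phi(x',\theta,s)^2\big].$$

*Proof.* Fix $s$ and a signal value $z$. Let $P$ be the law of $M$ given $x_i=z$ and $s$, let $Q$ be its law given $s$, and take $F=\frac1n\sum_j\phi(z,\theta_j,s)$. The actions are independent given $s$, so
$$\log\mathbb E_Qe^F\le\sum_j\left(\frac{\mathbb E[\phi(z,\theta_j,s)\mid s]}{n}+\frac{e^{B/n}\,\mathbb E[\phi(z,\theta_j,s)^2\mid s]}{2n^2}\right).$$
The first-order terms with $j\ne i$ cancel against $\mathbb E_PF$. Average over $z\sim f_s$ and over $s$. ∎

The next lemma explains why perfect equilibria are good. An actual deviation to unused actions would expose the player who made it. Nevertheless, her equilibrium cost is bounded as though the crowd would cover any strategy she chose.

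**Lemma 6 (Hiding in the crowd).** *Let $q$ be a symmetric perfect equilibrium on a finite set $A$, with target $t$. For every strategy $q'$ on $A$, with action $\theta'$,*
$$J(q,q)\le c_n\|\theta'-t(x)\|^2+\frac\lambda n\sum_{a\in A}\sup_xq'(a\mid x).$$

*Proof.* First let $q$ be a symmetric equilibrium of a perturbed game, and let $q'$ respect its floors. Consider the deviation $(1-\tau)q+\tau q'$. All probabilities are bounded away from zero, so we may differentiate under the expectation.

Let $\Lambda$ be the equilibrium likelihood ratio, built from $\ell(a)=q(a\mid x_i)/q_s(a)$. Let $\mathbb E'$ denote expectation when player $i$ uses $q'$. The derivative of her leakage at $\tau=0$ is $\mathbb E'\log\Lambda-I$. The terms from differentiating the logarithm vanish because probabilities sum to one. Since the derivative of her cost is nonnegative,
$$J(q,q)\le c_n\|\theta'-t(x)\|^2+\lambda\,\mathbb E'\log\Lambda .$$
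Jensen's inequality over the other players' actions, followed by $\log(1+z)\le z$, gives
$$\mathbb E'\log\Lambda\le\frac1n\sum_a\mathbb E\left[q'(a\mid x)\frac{q(a\mid x)}{q_s(a)}\right]\le\frac1n\sum_a\sup_xq'(a\mid x).$$
The last step uses $\mathbb E[q(a\mid x)\mid s]=q_s(a)$. In particular, the bound does not depend on how rarely an action is played.

For general $q'$, apply this to $\varepsilon_a+(1-\sum_{a'}\varepsilon_{a'})q'(a\mid x)$ and let the floors vanish. The proof of Lemma 3 shows that along the defining sequence the targets converge in $L^2$ and the equilibrium cost is lower semicontinuous. ∎

## 4 Price of Privacy

Let $G$ be the distribution function of $N(0,3\sigma^2)$, and define
$$V=6\sqrt3\,\pi\kappa^2\sigma^2,\qquad b_*=\Big(\frac{3\lambda}{4Vn}\Big)^{1/3},\qquad d_*=\frac{Vb_*^2}{5}=\Theta(n^{-2/3}).$$
Direct calculation gives
$$\kappa^2p=V(G')^3,\qquad\text{and hence}\qquad \kappa^2\,\mathbb E[G'(x)^{-2}]=V.\tag{1}$$
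The Epanechnikov density $K(z)=\frac34(1-z^2)_+$ has variance $1/5$ and satisfies $\int K^2=3/5$.

### 4.1 The Planner's Cost

We begin with a planner who may assign any strategies to the players.

**Definition 4 (Companded noise).** Let $0<b<1/2$, and let $\zeta\in[-1,1]$ be independent noise. Put $w=G(x)+b\zeta$, let $\hat w$ be the point of $[b,1-b]$ nearest to $w$, and set $\hat x=G^{-1}(\hat w)$. The *Epanechnikov strategy of width $b$* takes $\zeta\sim K$ and plays $\kappa\hat x$.

For fixed $x$ and small $b$, the noise has width proportional to $e^{x^2/(6\sigma^2)}$. Players blur their actions more where the crowd is likely to be thin.

**Theorem 1 (Optimal tradeoff).** *Let $b\to0$ and $nb\to\infty$.*

*(a) Every sequence of profiles with $\Delta\le(1+o(1))Vb^2/5$ has $I\ge(1-o(1))\dfrac{3}{10nb}$.*

*(b) If all players use the Epanechnikov strategy of width $b$, then $\Delta\sim Vb^2/5$ and $I\sim\dfrac3{10nb}$.*

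The proof has three ingredients: a lower bound for each individual player, the error of companded noise, and its leakage.

**Lemma 7 (One player's tradeoff).** *Let $b\to0$, $nb\to\infty$ and $\|\delta\|\to0$. Let $t=t_n$ be smooth functions with $t(x)\to\kappa x$ and $t'(x)\to\kappa$ uniformly on compact sets. Then, uniformly in $i$,*
$$nb\,I_i+\frac{3\|\theta_i-t(x_i)\|^2}{4Vb^2}\ge\frac9{20}-o(1).$$
*For $b=b_*$, this says that $\|\theta_i-t(x_i)\|^2+\lambda I_i\ge(3-o(1))d_*$.*

**Lemma 8 (Companded error).** *As $b\to0$, $(\hat x-x)/b\to\zeta/G'(x)$ in $L^2$.*

**Lemma 9 (Companded leakage).** *If $b\to0$ and $nb\to\infty$, the Epanechnikov profile has $nb\,I\le 3/10+o(1)$.*

*Proof of Theorem 1.* For (a), take $t=\kappa x+T\delta$. Lemma 1 gives $\|\delta\|=O(b)$ and $\|\theta-t(x)\|^2\le(1+o(1))Vb^2/5$. Averaging Lemma 7 over the players gives $nbI\ge\frac9{20}-\frac3{20}-o(1)$.

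For (b), Lemma 8 and (1) give $\|\delta\|^2\sim Vb^2/5$. Since $\zeta$ has mean zero, Lemma 8 also gives $\|T\delta\|=o(b)$. Lemma 1 now determines $\Delta$, and Lemma 9 together with (a) determines $I$. ∎

**Corollary 1 (Optimal cost).** *The infimum of $\Delta+\lambda I$ over all profiles is $(3+o(1))d_*$. The Epanechnikov profile of width $b_*$ attains this asymptotically, with*
$$\mathrm{PoP}=1+(1+o(1))\frac{d_*}{\kappa\sigma_x^2}.$$
*In this profile, no player can gain more than $o(n^{-2/3})$ by deviating.*

*Proof.* For the lower bound we may assume $\Delta\le3d_*$. Apply Lemmas 1 and 7 with $b=b_*$ and $t=\kappa x+T\delta$. Theorem 1(b) gives $\Delta\sim d_*$ and $\lambda I\sim2d_*$ for the Epanechnikov profile.

The target of that profile, from Lemma 2, satisfies $\|t-\kappa x\|=o(b_*)$, so $J(q,q)\sim3d_*$. Any profitable deviation has $\|\theta_i-t(x_i)\|\to0$. Lemma 7 therefore applies to the profile after the deviation, with this $t$, and gives $J(q',q)\ge(3-o(1))d_*$. ∎

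Noise that is independent of the signal cannot achieve even the right order.

**Proposition 1 (Linear noisy strategies).** *There is $c>0$ such that, for large $n$, every symmetric profile $\theta_i=kx_i+\eta_i$ with independent mean-zero noise satisfies*
$$\Delta+\lambda I\ge c\,n^{-2/3}(\log n)^{1/3}.$$

### 4.2 The Agents' Cost

A planner could lower the price further by accepting more leakage. Selfish players do so by at most a constant factor.

**Theorem 2 (Lower bound in equilibrium).** *There is $c>0$ such that, for large $n$, every symmetric Nash equilibrium has $\mathrm{PoP}\ge1+cn^{-2/3}$. This holds for every closed action set $A\subseteq\mathbb R$, including $A=\mathbb R$.*

For the matching upper bound, we let guesses have finitely many digits. Put $A_N=\{k/N: k\in\mathbb Z,\ |k|\le N^2\}$. The grids below are much finer than the equilibrium error scale $n^{-1/3}$, and they do not depend on the players' preferences.

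**Theorem 3 (Perfect equilibria).** *Let $n\le N\le2^n$. Every symmetric perfect equilibrium on $A_N$ satisfies*
$$\Delta+\lambda I\le(5+o(1))d_*$$
*and*
$$(3-2\sqrt2-o(1))\frac{d_*}{\kappa\sigma_x^2}\ \le\ \mathrm{PoP}-1\ \le\ (4+o(1))\frac{d_*}{\kappa\sigma_x^2}.$$
*A player who may deviate to arbitrary real actions gains at most $O(1/N)$.*

*Proof sketch.* The full proof in the appendix has three steps.

1. Apply Lemma 6 to a strategy that tracks the target using uniform companded noise. This gives $J(q,q)\le(5+o(1))d_*$.
2. Show that equilibrium actions have negligible systematic bias, because a player can correct such a bias at almost no cost in privacy. This turns the bound on $J$ into a bound on excess cost.
3. Intersect that bound with the tradeoff of Theorem 1.

The conclusion fails for general Nash equilibria.

**Proposition 2 (Silence).** *If $\lambda\ge2\alpha\sigma_y^4/\sigma_x^2$, then always playing the public signal is a Nash equilibrium for every $n$. Its price of privacy tends to $1/(1-\kappa)>1$.*

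Against a silent crowd, every informative action identifies its author. Once the others tremble, a player can take that action about as rarely as they do and remain hidden. Lemma 6 shows that this incentive persists until the crowd supplies nearly as much cover as a planner would.

## 5 Discussion and Future Directions

Removing names lowers the agents' price of privacy to $1+\Theta(n^{-2/3})$ in symmetric perfect equilibria on the grids of Theorem 3, and no symmetric equilibrium improves on this rate. We do not know whether an exact equilibrium attains the planner's constant. Our efficient exact equilibria use finite action sets; with real actions, we obtain equilibria up to an error of $O(2^{-n})$.

Anonymity also separates the two privacy measures of [5]. If everyone plays $\kappa x_i$ without noise, the posterior on $x_i$ is uniform over the $n$ signals, and the entropy leakage is infinite. The posterior variance, however, is distributed as $\sigma_x^2\chi^2_{n-1}/n$. For $n>3$ the expected precision is thus $n/((n-3)\sigma_x^2)$, only $O(1/n)$ above that of an observer who sees no actions.

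Two natural extensions are observers who know some of the other signals and players who share randomness. It would also be useful to apply Lemma 6 to other anonymous games, since its central calculation uses neither Gaussian signals nor quadratic losses.

## A Omitted Proofs

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$.

### Omitted Proofs from Section 2

**Proof of Lemma 1.** The average loss is
$$L=\mathbb E\theta^2-(1-\alpha)\mathbb E\bar\theta^2-2\alpha\mathbb E[s\bar\theta]+\alpha\sigma_y^2 .$$
For $\theta_i=kx_i$ this equals $\alpha(1-k)^2\sigma_y^2+(1-\frac{1-\alpha}n)k^2\sigma_x^2$, which is minimized at $k=\kappa+O(1/n)$. Its value at $\kappa$ is therefore $L^*+O(n^{-2})$.

Now substitute $\theta_i=\kappa x_i+\delta_i$. The part of $L$ that is linear in the $\delta_i$ is
$$\frac2n\sum_i\mathbb E\big[\delta_i\,(\kappa x_i-(1-\alpha)\kappa\bar x-\alpha s)\big].$$
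Since $\kappa=r(\alpha+(1-\alpha)\kappa)$, the second factor has conditional mean $O(1/n)\,x_i$ given $(x_i,\theta_i)$. Hence
$$\Delta=\|\delta\|^2-(1-\alpha)\mathbb E\bar\delta^2+O(\|\delta\|/n+n^{-2}).$$
The inequalities $0\le\mathbb E\bar\delta^2\le\|\delta\|^2$ give the upper bound and the first lower bound. Conditional independence gives $\mathbb E\bar\delta^2\le\|\mathbb E[\delta\mid s]\|^2+\|\delta\|^2/n$. The second lower bound follows because $\|\delta-T\delta\|^2\le\|\delta\|^2-\|\mathbb E[\delta\mid s]\|^2$. ∎

**Proof of Lemma 2.** Write $\theta_i-\bar\theta=(1-1/n)(\theta_i-\bar\theta_{-i})$, where $\bar\theta_{-i}$ is the average of the other actions. Given $(x_i,\theta_i)$, the means of $s$ and $\bar\theta_{-i}$ are $rx_i$ and $T\theta(x_i)$. Completing the square gives the first formula for $t$. Since $Tx=rx$, the second holds with $\kappa_n=r(1-\gamma+\gamma\kappa)=\kappa+O(1/n)$. ∎

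### Omitted Proofs from Section 3

**Proof of Lemma 3.** The strategies, with or without floors, form a convex, weakly compact, metrizable subset of $L^2(p)^A$. The law of $M$ given $(x_i,s)$ is linear in $q'$, and mutual information is convex in the channel. Thus $J(\cdot,q)$ is convex. It is norm continuous by dominated convergence, and so it is weakly lower semicontinuous.

The cost depends on $q$ only through the functions $s\mapsto q_s(a)$. If $q^k\to q$ weakly, these converge pointwise, because $f_s/p$ is bounded for each $s$. The targets then converge in $L^2$. Entropy is bounded and uniformly continuous on a finite simplex, so
$$\sup_{q'}|J(q',q^k)-J(q',q)|\to0 .$$
Consequently $J$ is jointly lower semicontinuous. The best-response correspondence of each perturbed game therefore has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex space has a fixed point [8].

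By compactness, these fixed points have a weak limit point as the floors vanish. Every strategy is a norm limit of strategies that respect the floors, so the equilibrium inequalities pass to any such limit. ∎

### Omitted Proofs from Section 4

**Proof of Lemma 7.** Fix $R>0$. Put $\pi_R=\Pr(|s|\le R)$ and $G_R=G(R)-G(-R)$. Apply Lemma 5 to
$$\phi(x,a,s)=\frac{G'(x)}{b\,f_s(x)}\,K\!\left(\frac{G'(x)(a-t(x))}{\kappa b}\right)\mathbf 1\{|x|\le R,\ |s|\le R\}.$$
This function is bounded by $B=O(1/b)=o(n)$. We estimate the three terms of Lemma 5 in turn.

In the first term, $f_s$ cancels against the conditional density of $x_i$. Using $K(z)\ge\frac34(1-z^2)$ and (1),
$$b\,\mathbb E\phi(x_i,\theta_i,s)\ge\frac34\pi_RG_R-\frac{3\|\theta_i-t(x_i)\|^2}{4Vb^2}.$$

For large $n$ we have $t'\ge\kappa/2$ on $[-R,R]$. So, uniformly in $a$ and $s$, the function $\phi(\cdot,a,s)$ vanishes outside a set of length $O(b)$. The second term is therefore $O(1)$.

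For the third term, set $\Psi_n(a,s)=b\int\phi(x',a,s)^2f_s(x')\,dx'$. The same support estimate shows that $\Psi_n$ is uniformly bounded. If $a_n\to\kappa x$ and $|x|\ne R$, the substitution $z=(t(x')-a_n)/b$ gives
$$\Psi_n(a_n,s)\to\frac35\,\frac{G'(x)}{f_s(x)}\,\mathbf 1\{|x|\le R,\ |s|\le R\}.$$
Since $\theta-\kappa x\to0$ in probability, bounded convergence yields $\mathbb E\Psi_n(\theta,s)\to\frac35\pi_RG_R$.

Altogether, the left side of the claimed inequality is at least $(\frac34-\frac3{10})\pi_RG_R-o(1)$, uniformly in $i$. Let $R\to\infty$. For the last assertion, multiply by $\frac43Vb_*^2$. ∎

**Proof of Lemma 8.** Pointwise convergence follows by differentiating $G^{-1}$, so it suffices to find a dominating function. Write $m(u)=\min(u,1-u)$ and $u=G(x)$. The Gaussian tail bound gives $(G^{-1})'\le C/m$.

We have $|\hat w-u|\le b$ and $m(\hat w)\ge\max(b,m(u)-b)\ge m(u)/2$. By concavity, $m\ge m(u)/2$ on the whole interval between $u$ and $\hat w$. Thus $|\hat x-x|/b\le 2C/m(G(x))$. The square of this bound is $O((1+x^2)e^{x^2/(3\sigma^2)})$, which is integrable against $p$. ∎

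**Proof of Lemma 9.** Since $M$ is a function of the multiset of the $w_j$, it suffices to bound the leakage of the latter. Write $u=G(x)$ and $K_b(z)=K(z/b)/b$, and let $q_s$ now denote the density of $w$ given $s$. Under the law $P_s$ of Lemma 4, $\Lambda$ is an average of $n$ independent nonnegative variables with mean one and second moment
$$\chi(x,s)=\int\frac{K_b(w-u)^2}{q_s(w)}\,dw .$$

The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and Chernoff's method give $P_s(\Lambda\le1-z)\le e^{-nz^2/(2\chi)}$. Integrating this, and using $\operatorname{Var}\Lambda\le\chi/n$, we get
$$\mathbb E_{P_s}(1-\Lambda)_+^3\le\min\{\chi/n,\ 4(\chi/n)^{3/2}\}.$$
For $z\ge0$ we have $z\log z\le z-1+\frac12(z-1)^2+\frac12(1-z)_+^3$. The leakage is the average over $(x,s)$ of $\mathbb E_{P_s}[\Lambda\log\Lambda]$, so
$$nb\,I\le\tfrac12\,\mathbb E\Big[b\chi\,\big(1+\min\{1,4\sqrt{\chi/n}\}\big)\Big].\tag{2}$$

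Given $s$, the density of $u$ is $f_s(x)/G'(x)$, which is positive and continuous on $(0,1)$. Hence $b\chi\to\frac35G'(x)/f_s(x)$ pointwise, and this limit has mean $3/5$. By Bayes' rule,
$$\mathbb E[b\chi\mid s]=\int_{-b}^{1+b}\mathbb E\big[K((w-u)/b)\mid w,s\big]\,dw .$$
The integrand is at most $3/4$ and tends to $3/5$ for each $w\in(0,1)$. Thus $\mathbb E[b\chi]\to3/5$.

By Scheffé's lemma, $b\chi$ converges in $L^1$ and is therefore uniformly integrable. Since $\chi/n\to0$ pointwise, the right side of (2) tends to $3/10$. ∎

**Proof of Proposition 1.** Let $d=n^{-2/3}(\log n)^{1/3}$. We may assume $\Delta\le d$. Lemma 1 then gives $k\to\kappa$ and $\mathbb E(\eta/k)^2\le h^2/2$, where $h=C\sqrt d$.

Put $R=\sigma_x\sqrt{\log(1/h)}$, so that $f_s(x)\ge c\sqrt h$ when $|x-s|\le R$. For a constant $\epsilon>0$, apply Lemma 5 to
$$\phi(x,a,s)=\frac{\epsilon}{hf_s(x)}\,\mathbf 1\{|a/k-x|\le h,\ |x-s|\le R\}.$$
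Here $B=O(h^{-3/2})=o(n)$. The first term is at least $\epsilon R/h$ by Chebyshev's inequality, and the second is at most $2\epsilon$.

For the third term, fix $z$ with $|z-s|\le R$. Shifting $z$ by at most $h+1/R$ changes $f_s(z)$ by a bounded factor. Splitting according to whether $|\eta/k|\le1/R$ gives
$$\Pr(|\theta/k-z|\le h\mid s)\le Ch\,(f_s(z)+h^2R^2)=O(h\,f_s(z)).$$
The third term is thus at most $C\epsilon^2R/h$. For small enough $\epsilon$, we obtain $I\ge cR/(nh)=\Omega(d)$. Since $\Delta\ge-O(n^{-2})$, the claim follows. ∎

**Proof of Theorem 2.** Put $b=n^{-1/3}$, and let $q$ be a symmetric equilibrium with $\Delta\le b^2$. By Lemmas 1 and 2, both $\|\delta\|$ and $\|t-\kappa x\|$ are $O(b)$. We exhibit a deviation of cost $O(b^2)$.

Let $x^\circ=x\,\mathbf 1\{|x|\le\log n\}$, and let $\zeta$ be uniform on $[-1,1]$. The deviator forms
$$\tilde x=x^\circ+b(1+(x^\circ)^2)\zeta$$
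and draws $\theta'$ from $q(\cdot\mid\tilde x)$.

For fixed $\zeta$, the map $x\mapsto\tilde x$ on $[-\log n,\log n]$ has derivative $1+o(1)$ and changes $p$ by a factor $1+o(1)$, uniformly. The remaining probability is $o(b)$ and is spread uniformly over $[-b,b]$. So for large $n$ the density of $\tilde x$ is at most $2p$, and $\|\theta'-\kappa\tilde x\|\le\sqrt2\|\delta\|$. Since $\|\tilde x-x\|=O(b)$, we get $\|\theta'-t(x)\|=O(b)$.

The published multiset arises by applying $q$ independently to each element of $\{\tilde x\}\cup\{x_j:j\ne i\}$. By data processing and Lemma 4, the deviator's leakage is at most
$$\mathbb E\log\left(1+\frac1{2nb\,(1+(x^\circ)^2)\,f_s(\tilde x)}\right).$$
On the event $|x|,|s|\le\log n$, we have $f_s(\tilde x)\ge f_s(x)/2$. This event contributes at most $\frac1{nb}\int\frac{dx}{1+x^2}=\pi b^2$. Off this event the logarithm is $O(s^2+\log^2n)$, and Gaussian tails make its contribution $o(b^2)$.

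The equilibrium condition now gives $\lambda I\le J(q,q)\le Cn^{-2/3}$. For a small enough constant $c$, this contradicts Theorem 1(a) along any sequence with $\Delta\le cn^{-2/3}$. ∎

**Proof of Theorem 3.** Write $b=b_*$, $\xi=\theta-t(x)$ and $D=\|\xi\|^2$. By Lemma 2,
$$\delta=\xi+(\kappa_n-\kappa)x+\gamma T\delta,\qquad\text{so}\qquad\alpha\|\delta\|\le\sqrt D+O(1/n).\tag{3}$$
Let $[z]$ denote a point of $A_N$ nearest to $z$. Lemma 2 also gives $|t(x)|\le\max(|x|,N)$. Hence $|[z]-t(x)|\le|z-t(x)|+1/N+(|x|-N)_+$, and for any random variable $z$,
$$\|[z]-t(x)\|\le\|z-t(x)\|+O(1/N).\tag{4}$$

*Step 1: the equilibrium cost.* Fix $\epsilon\in(0,1/2]$. Since $T$ is compact, there is a partition of $\mathbb R$ into $m=m(\epsilon)$ intervals whose averaging operator $\Pi$ on $L^2(p)$ satisfies $\|T-\Pi T\|\le\epsilon\alpha$. Take companded noise with $\zeta$ uniform on $[-1,1]$, and define $q'$ by
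$$\theta'=\big[\kappa_n\hat x+\gamma\,\Pi T\delta(x)\big].$$
This action is a function of the pair formed by $w$ and the interval containing $x$. Given $x$, that pair has density at most $1/(2b)$. Its possible values, over all $x$, have total length $1+2mb$. Therefore
$$\sum_a\sup_xq'(a\mid x)\le\frac1{2b}+m .$$
By Lemma 8, (1), (3) and (4),
$$\|\theta'-t(x)\|\le(1+o(1))\,b\sqrt{V/3}+\epsilon\sqrt D .$$
Since $\lambda/(2nb)=\frac23Vb^2$, Lemma 6 gives
$$c_nD+\lambda I\le\Big((1+o(1))\,b\sqrt{V/3}+\epsilon\sqrt D\Big)^2+\frac23Vb^2+\frac{\lambda m}n .$$
As $c_n\to1$, taking $\epsilon=1/2$ shows that $D=O(b^2)$. Letting $\epsilon$ be arbitrarily small then gives
$$D+\lambda I\le(1+o(1))Vb^2=(5+o(1))d_* .\tag{5}$$

*Step 2: negligible bias.* Let $\iota(x,s)$ be the equilibrium relative entropy of the law of $M$ given $(x_i=x,s)$ from its law given $s$. Then $\iota\ge0$ and $\mathbb E\iota=I$. By data processing, $\mathbb E[\iota\mid s]\le\log|A_N|=O(n)$.

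Fix a smooth, compactly supported function $v$. For small $|\tau|$, the map $\psi_\tau(x)=x+\tau v(x)$ is a diffeomorphism. Consider the deviation $q(\cdot\mid\psi_\tau^{-1}(x))$. Using the equilibrium law of $M$ given $s$ as the reference measure, its leakage is at most $\mathbb E\,\iota(\psi_\tau^{-1}(x),s)$. After a change of variables, its cost is at most
$$U(\tau)=\mathbb E\left[\frac{f_s(\psi_\tau(x))\,\psi_\tau'(x)}{f_s(x)}\Big(c_n\big(\theta-t(\psi_\tau(x))\big)^2+\lambda\iota(x,s)\Big)\right].$$
Since $U(\tau)\ge J(q,q)=U(0)$, we have $U'(0)=0$. Differentiation under the expectation is justified because the weight and its derivative are $O(e^{C|s|})$, and nothing varies outside the support of $v$. Thus
$$2c_n\,\mathbb E[\xi\,t'(x)v(x)]=\mathbb E\left[\Big(v'(x)-\frac{v(x)(x-s)}{\sigma_x^2}\Big)\big(c_n\xi^2+\lambda\iota\big)\right].$$

The first factor on the right is $O(1+|s|)$ and vanishes outside the support of $v$. The term in $\xi^2$ is $O(D)$, because $\xi$ and $s$ are independent given $x$. For the term in $\iota$, splitting at $|s|=n^{1/4}$ gives the bound $O(n^{1/4}I)+O(ne^{-c\sqrt n})$. By (5), both terms are $o(b)$.

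By (3), $\|\delta\|\to0$, so $t'\to\kappa$ uniformly on the support of $v$. As $\|\xi\|=O(b)$, it follows that $\mathbb E[\xi v(x)]=o(b)$. Such functions $v$ are dense in $L^2(p)$, so the bounded sequence $\mathbb E[\xi\mid x]/b$ tends weakly to zero. Compactness of $T$ gives $\|T\xi\|=o(b)$.

Applying $T$ to the identity in (3) gives $\alpha\|T\delta\|\le\|T\xi\|+O(1/n)=o(b)$. Hence $\|\delta\|^2=D+o(b^2)$. Lemma 1 and (5) now yield $\Delta+\lambda I\le(5+o(1))d_*$.

*Step 3: the price.* Suppose that $\Delta/d_*\to z^2$ along a subsequence, with $z\ge0$. For any $z'>z$, Theorem 1(a) with width $z'b_*$ gives $\lambda I\ge(2/z'-o(1))d_*$. Therefore $z>0$ and $z^2+2/z\le5$. Since $z^3-5z+2=(z-2)(z^2+2z-1)$, this forces $\sqrt2-1\le z\le2$, which gives the bounds on the price.

Finally, consider a profitable deviation to real actions. By (5), it has $\|\theta'-t(x)\|=O(1)$. Rounding every entry of $M$ to $A_N$ leaves the other players' actions unchanged, so rounding the deviation cannot increase its leakage. By (4), rounding increases its loss by $O(1/N)$. The rounded deviation is not profitable, so the original gain is $O(1/N)$. ∎

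**Proof of Proposition 2.** Suppose all other players choose $0$, and one player switches from $0$ to an action $\theta$. By Lemma 2, her loss changes by
$$c_n\mathbb E\theta^2-2\alpha r\,\mathbb E[\theta x]=c_n\mathbb E\theta^2-\frac{2\alpha\sigma_y^2}{\sigma_x^2}\,\mathbb E[\theta(x-s)].$$
The multiset reveals $\theta$. Apply the Donsker–Varadhan inequality to the posterior of $x$ given $(\theta,s)$, with reference density $f_s$ and $F=u\theta(x-s)$. Her leakage is at least
$$u\,\mathbb E[\theta(x-s)]-\tfrac12u^2\sigma_x^2\,\mathbb E\theta^2 .$$
With $u=2\alpha\sigma_y^2/(\lambda\sigma_x^2)$, her total cost changes by at least
$$\Big(c_n-\frac{2\alpha^2\sigma_y^4}{\lambda\sigma_x^2}\Big)\mathbb E\theta^2\ge(c_n-\alpha)\,\mathbb E\theta^2\ge0 .$$
The silent profile has loss $\alpha\sigma_y^2$, so its price tends to $\alpha\sigma_y^2/(\kappa\sigma_x^2)=1/(1-\kappa)$. ∎
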